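# A Short Primal-Dual Proof for Directed Vertex Connectivity Augmentation and Supermodular Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank and Jordán [1995] proved a min-max theorem on covering a nonnegative, integer valued, crossing supermodular function on set pairs by edges. Végh and Benczúr [2008] restated it for finite posets with the strong interval property and proved it by a combinatorial algorithm. We give a simpler algorithm with a much shorter proof, in the same generality. The algorithm extends a single list of tight elements. Either the list comes to contain a dual optimum, or repeated use of one exchange lemma unwinds it and produces a smaller cover.

The bounds of Végh and Benczúr are retained. The algorithm is pseudopolynomial given the order operations and an oracle for least and greatest tight elements. For $k<n$, it makes an $n$-vertex digraph $k$-vertex-connected with the fewest new edges in time $O(n^7)$. We also give a separate, still shorter proof of the min-max formula alone.

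*Key Words and Phrases:* Vertex connectivity augmentation, crossing supermodular function, combinatorial algorithm

## 1. Introduction

The directed vertex connectivity augmentation problem asks for the smallest number of new edges that make a given digraph $k$-vertex-connected. Suppose that no edge leads from a nonempty vertex set $X^-$ to a disjoint nonempty set $X^+$, and that only $d<k$ vertices lie outside both. Then at least $k-d$ new edges must go from $X^-$ to $X^+$. Frank and Jordán [1995] observed that these demands are crossing supermodular. For every such demand function, they proved that the minimum number of edges equals the largest total demand of a family of pairs, no two of which can be served by the same edge. Their theorem also covers $S$–$T$ edge connectivity augmentation and the interval theorem of Győri [1984].

The proof of Frank and Jordán combines an induction with the uncrossing of a weighted family and a decomposition into antichains, and their algorithm uses the ellipsoid method. Combinatorial algorithms for special cases are due to Frank [1999], Benczúr [2003], Frank and Végh [2008], and Soto and Telha [2014]. The general case was solved by Végh and Benczúr [2008]; see also Végh [2010]. Bérczi and Frank [2018] call that algorithm "pretty intricate", and we know of no simpler one for the general problem.

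In this article we reprove the result of Végh and Benczúr, including the formula, the combinatorial algorithm and the $O(n^7)$ bound. Beyond the standard uncrossing of two tight elements, their correctness proof passes through fifteen statements, numbered 3.1–3.15. Ours has three lemmas, and two of them take only a few lines.

We keep their overall plan, which goes back to Benczúr [2003]. The problem is phrased as covering a poset by intervals. Each interval of the current cover carries a tight witness that moves monotonically. When an interval runs out of witnesses, endpoints are exchanged, and one shows that the earlier part of the computation survives the exchange. The reuse of flows in the implementation is also their idea.

The difference lies in how witnesses are constrained. Végh and Benczúr let them push each other in simultaneous rounds, by a rule that refers to the intervals of the cover, and their analysis needs a tie-breaking convention. We put witnesses on a list, one at a time and in any order. A later witness must lie above each entry or be independent of it. This condition does not mention the cover, so an exchange leaves it unchanged, and it makes the optimality proof immediate. The list is a greedily grown cross-free family, a device used by Frank [1999] and by Frank and Végh [2008]. They apply Dilworth's theorem to the finished family. Here the current cover selects the entries, and no chain decomposition is needed.

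Section 2 gives the definitions and states the theorem. Section 3 presents the algorithm and proves the theorem. A reader who wants only the formula can go from Section 2 directly to Section 3.3. The implementation and the running times are treated in Sections 4 and 5.

## 2. Set Pairs and Posets

Let $(\mathcal P,\le)$ be a finite poset. An *interval* is a set $[s,t]=\{x: s\le x\le t\}$, where $s$ is minimal, $t$ is maximal and $s\le t$. Two elements are *dependent* if some interval contains both, that is, if they have a common lower bound and a common upper bound. Otherwise they are *independent*.

*Definition 2.1* [Végh and Benczúr 2008]. The poset has the *strong interval property* if any two dependent elements $x,y$ have a greatest lower bound $x\wedge y$ and a least upper bound $x\vee y$, and every interval containing $x\wedge y$ or $x\vee y$ contains $x$ or $y$. A function $p:\mathcal P\to\mathbb Z_{\ge0}$ on such a poset is *crossing supermodular* if
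$$p(x)+p(y)\le p(x\wedge y)+p(x\vee y)$$
for all dependent $x,y$ with $p(x),p(y)>0$.

For a multiset $\mathcal I$ of intervals, let $c(x)$ be the number of its members that contain $x$. We call $\mathcal I$ a *cover* if $c\ge p$, and we then call $x$ *tight* if $c(x)=p(x)$.

The setting of Frank and Jordán fits in as follows. Let $\mathcal P$ be a family of pairs $X=(X^-,X^+)$ of nonempty subsets of finite sets $S$ and $T$, respectively. An edge $ab\in S\times T$ *covers* $X$ if $a\in X^-$ and $b\in X^+$. Let $\mathcal P_{ab}$ be the set of pairs in $\mathcal P$ that $ab$ covers. Assume that whenever one edge covers both $X$ and $Y$, the family contains
$$X\wedge Y=(X^-\cap Y^-,\,X^+\cup Y^+),\qquad X\vee Y=(X^-\cup Y^-,\,X^+\cap Y^+).\tag{1}$$
Write $X\le Y$ if $X^-\subseteq Y^-$ and $X^+\supseteq Y^+$.

**PROPOSITION 2.2** [Végh and Benczúr 2008]. *This poset has the strong interval property, and its intervals are the inclusionwise maximal nonempty sets $\mathcal P_{ab}$.*

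PROOF. A nonempty $\mathcal P_{ab}$ is closed under (1). It therefore has a least and a greatest element and lies in an interval. Conversely, $[s,t]\subseteq\mathcal P_{ab}$ for any $a\in s^-$ and $b\in t^+$. Since no interval properly contains another, the second assertion follows. In particular, two pairs are dependent exactly when one edge covers both, and then (1) gives their meet and join. An edge covering one of the pairs in (1) covers $X$ or $Y$. □

Covering pairs by edges is thus a case of covering a poset by intervals, and the following theorem includes that of Frank and Jordán.

**THEOREM 2.3** [Végh and Benczúr 2008]. *Let $\mathcal P$ be a finite poset with the strong interval property, and let $p:\mathcal P\to\mathbb Z_{\ge0}$ be crossing supermodular. The minimum size of a cover equals the maximum of $\sum_{w\in W}p(w)$ over all sets $W$ of pairwise independent elements.*

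The minimum is at least the maximum, because an interval contains at most one element of $W$. For the converse we need the usual fact about tight elements.

**LEMMA 2.4.** *Let $\mathcal I$ be a cover, and let $x,y$ be dependent tight elements, each lying in some member of $\mathcal I$. Then $x\wedge y$ and $x\vee y$ are tight, and every member containing $x$ or $y$ contains $x\wedge y$ or $x\vee y$.*

PROOF. The indicator function $\chi_I$ of any interval $I$ satisfies
$$\chi_I(x\wedge y)+\chi_I(x\vee y)\le\chi_I(x)+\chi_I(y).\tag{2}$$
If the left side is 1, this is the strong interval property. If it is 2, then $x$ and $y$ lie between two elements of $I$. Since $p(x)=c(x)>0$ and $p(y)=c(y)>0$, summing (2) over $\mathcal I$ gives
$$p(x)+p(y)\le p(x\wedge y)+p(x\vee y)\le c(x\wedge y)+c(x\vee y)\le c(x)+c(y)=p(x)+p(y).$$
So equality holds throughout, and it holds in (2) for every member. □

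In particular, if a member of a cover contains tight elements, then it contains a least and a greatest one.

## 3. The Algorithm

The algorithm works in rounds. A round starts with a cover $\mathcal I$, whose members we denote by $I_j=[s_j,t_j]$, and with an empty list. The list is extended until it either proves $\mathcal I$ optimal or leaves some member without a witness. In the second case the list is unwound, and the round ends by deleting a member.

### 3.1. The Extend Step

We say that $x$ *respects* $q$ if $x\ge q$ or the two elements are independent.

**LEMMA 3.1.** *If two dependent elements $x,y$ respect $q$, then so does $x\wedge y$.*

PROOF. Suppose that an interval $[s,t]$ contains $q$ and $x\wedge y$. It contains one of $x,y$, say $x$, and so $q\le x$. Now $q$ and $y$ have the common bounds $s$ and $x\vee y$, so $q\le y$ as well. Hence $q\le x\wedge y$. □

Let $L=(q_1,\dots,q_r)$ be a list of elements, and let $L_h$ denote its first $h$ entries. An *$L$-candidate* of $I_j$ is a tight element of $I_j$ that respects every entry of $L$. By Lemmas 2.4 and 3.1, the $L$-candidates of $I_j$ are closed under $\wedge$. If there are any, we call the least one the *$L$-witness* of $I_j$.

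The list is *admissible* for $\mathcal I$ if each entry $q_h$ comes with an index $i$, its *owner*, such that $q_h$ is the $L_{h-1}$-witness of $I_i$. Thus admissible lists are built by appending one current witness at a time.

**LEMMA 3.2.** *Suppose that every member of $\mathcal I$ has an $L$-witness, and that all these witnesses are entries of $L$. Then the set $W$ of witnesses is pairwise independent, and $\sum_{w\in W}p(w)\ge|\mathcal I|$.*

PROOF. Any two witnesses respect each other, so they are equal or independent. They are tight, and every member contains one. Hence $\sum_{w\in W}p(w)=\sum_{w\in W}c(w)\ge|\mathcal I|$. □

### 3.2. The Unwind Step

If a member has tight elements but no witness, then its greatest tight element fails to respect some entry. Changing one endpoint now gives a cover in which another member has no witness, for a shorter list.

**LEMMA 3.3 (Exchange).** *Let $(q_1,\dots,q_r)$ be admissible for the cover $\mathcal I$. Put $K=(q_1,\dots,q_{r-1})$ and $q=q_r$, and let $i$ be the owner of $q$. Suppose that the greatest tight element $u$ of $I_j$ respects every entry of $K$ but does not respect $q$. Form $\mathcal I'$ by replacing $I_j$ with $I'_j=[s_j,t_i]$. Then*

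*(a) $\mathcal I'$ is a cover;*

*(b) $K$ is admissible for $\mathcal I'$, with the same owners;*

*(c) $I_i$ is unchanged and has no $K$-candidate in $\mathcal I'$.*

PROOF. The elements $u$ and $q$ are dependent, and $q\not\le u$. Thus $i\ne j$, and both $u\wedge q<q$ and $u\vee q>u$ are tight. By Lemma 3.1, $u\wedge q$ respects the entries of $K$, so the minimality of $q$ gives $u\wedge q\notin I_i$. The maximality of $u$ gives $u\vee q\notin I_j$. By Lemma 2.4, therefore, $u\vee q\in I_i$ and $u\wedge q\in I_j$. Hence
$$u\le t_i\qquad\text{and}\qquad s_j\le q.\tag{3}$$

(a) By (3), $I'_j$ contains every tight element of $I_j$. The other elements of $I_j$ can afford to lose one interval.

(b) Both $I_j$ and $I'_j$ contain $u$. If $u$ respects an element $x$ of either interval, then $s_j\le x\le u$, and $x$ lies in both. Consequently:

> $(*)$ If $u$ respects $x$, then the exchange affects neither which members contain $x$ nor whether $x$ is tight.

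This applies to $u$ itself and to all entries of $K$.

Fix $h<r$, and let $J$ be the member of $\mathcal I'$ indexed by the owner of $q_h$. By $(*)$, $q_h$ is a $K_{h-1}$-candidate of $J$ in $\mathcal I'$. Let $x\le q_h$ be the least such candidate. It suffices to show that $u$ respects $x$. Indeed, $(*)$ then shows that $x$ was a candidate before the exchange too, so $x=q_h$.

Suppose, then, that $x$ and $u$ are dependent. By Lemma 2.4 for $\mathcal I'$, the member $J$ contains $x\wedge u$ or $x\vee u$.

- If $x\wedge u\in J$, it is a $K_{h-1}$-candidate of $J$ in $\mathcal I'$ by Lemmas 2.4 and 3.1. Hence $x\le x\wedge u\le u$.
- If $x\vee u\in J$, then $q_h$ and $u$ both lie above $x\wedge u$ and below the top of $J$. So they are dependent, and $x\le q_h\le u$.

In both cases $u$ respects $x$.

(c) Suppose that $x$ is a $K$-candidate of $I_i$ in $\mathcal I'$, and let $c'(x)$ count the members of $\mathcal I'$ containing it. Since $x\le t_i$, if $x\in I_j$ then $x\in I'_j$. Therefore
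$$p(x)\le c(x)\le c'(x)=p(x).$$
So $x$ is also a $K$-candidate of $I_i$ in $\mathcal I$, which gives $q\le x$. By (3), $x\in I'_j$, and now $c(x)=c'(x)$ forces $x\in I_j$. As $x$ is tight in $\mathcal I$, we get $q\le x\le u$, a contradiction. □

Here is the complete algorithm.

```
Algorithm EXTEND-UNWIND (input: any cover)
 1  L ← empty list
 2  while every member has an L-witness do
 3      if all witnesses are entries of L then return the cover and the witnesses
 4      append to L any witness that is not yet an entry, and record its owner
 5  j ← index of a member with no L-witness
 6  while I_j contains a tight element do
 7      u ← greatest tight element of I_j
 8      q_r ← first entry of L that u does not respect;  i ← owner of q_r
 9      t_j ← t_i;  L ← (q_1, ..., q_{r-1});  j ← i
10  delete I_j from the cover and go to line 1
```

PROOF OF THEOREM 2.3. Run the algorithm from any cover, for example $\max p$ copies of every interval. The loop in lines 2–4 keeps $L$ admissible, and it ends because the entries are distinct.

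The loop in lines 6–9 maintains three properties: $\mathcal I$ is a cover, $L$ is admissible, and $I_j$ has no $L$-candidate. The third guarantees that the entry $q_r$ in line 8 exists. Lemma 3.3, applied to $L_r$, shows that line 9 preserves all three. Each iteration shortens $L$, so this loop ends too.

At line 10 the member $I_j$ has no tight element, and deleting it leaves a smaller cover. The algorithm must therefore eventually return in line 3. By Lemma 3.2, the cover and the set of witnesses then have the same value, and both are optimal. □

### 3.3. The Formula Alone

If no algorithm is wanted, an extremal choice can replace the list. The following argument uses none of Lemmas 3.1–3.3 and is not needed later. Its last paragraph uses the reduction of $p$ along one edge from Frank and Jordán [1995].

SECOND PROOF OF THEOREM 2.3. Let $\nu(p)$ be the maximum in the theorem. A *fractional cover* gives nonnegative real weights to the intervals so that the total weight $c(x)$ of those containing $x$ is at least $p(x)$. Its *members* are the intervals of positive weight. Lemma 2.4 holds with the same proof, and the minimum total weight $\tau^*(p)$ is at least $\nu(p)$.

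Take an optimal fractional cover with as few tight elements as possible. By optimality each member contains a tight element. Let $W$ consist of the least tight elements of the members. Suppose that two distinct $w,x\in W$ are dependent, say with $w\not\le x$, and let $w$ be the least tight element of the member $I=[s,t]$. The tight elements $x$ and $x\wedge w$ are not above $w$, so neither lies in $I$. Lemma 2.4 gives $x\vee w\in I$, so $x\le t$. Choose a minimal element $s'\le x\wedge w$. Then $[s',t]$ contains $x$ and all tight elements of $I$. Moving a small enough weight from $I$ to $[s',t]$ gives an optimal fractional cover in which $x$ is not tight and no new element is tight. This contradicts our choice. So $W$ is pairwise independent, and $\nu(p)\ge\sum_{w\in W}c(w)\ge\tau^*(p)$. Thus $\nu(p)=\tau^*(p)$.

Now use induction on $\nu(p)$. If $\nu(p)=0$, the empty cover suffices. Otherwise take a member $I$ as above. By (2), the function $p'=\max(p-\chi_I,0)$ is crossing supermodular. Lowering the weight of $I$ slightly leaves a fractional cover of $p'$, so $\nu(p')<\tau^*(p)=\nu(p)$. By induction $p'$ has a cover of size at most $\nu(p)-1$. Adding $I$ gives a cover of $p$. □

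## 4. Connectivity Augmentation

In applications the poset is too large to list. We assume that the *order operations* are available: comparing two elements, testing dependence, forming a join, and finding a maximal element above a given one. We access $p$ only through the following *query*, on which the implementation of Végh and Benczúr also rests:

> Given a cover and one of its members, return the least and the greatest tight element of that member, or report that there is none.

Lines 6–9 use nothing more. To find witnesses, we raise a lower bound step by step.

**LEMMA 4.1.** *Let $L$ be admissible for $\mathcal I$. Let $x$ be a tight element of a member $I=[s,t]$ with $x\le y$ for every $L$-candidate $y$ of $I$. Suppose that $x$ does not respect the entry $q$. Define $z$ as follows.*

*(i) If $q\le t$, let $z=q$.*

*(ii) Otherwise choose a maximal element $t'\ge x\vee q$, and let $z$ be the least element of $I$ that is tight for the cover $\mathcal I+[s,t']$.*

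*If $z$ does not exist, then $I$ has no $L$-candidate. If it does, then $x\vee z$ is a tight element of $I$, and $x<x\vee z\le y$ for every $L$-candidate $y$ of $I$; the strict inequality holds even if there is no candidate.*

PROOF. Let $y$ be a candidate. It shares the lower bound $x\wedge q$ with $q$. So if $y$ and $q$ have a common upper bound, then $q\le y$. In case (i) this gives $z\le y$. In case (ii) we have $q\not\le y$, and hence $y\not\le t'$. Thus $y$ stays tight when $[s,t']$ is added, so $z$ exists and $z\le y$.

Now assume that $z$ exists. In case (i), $z$ is tight and $z\not\le x$. In case (ii), $z$ must be tight for $\mathcal I$ and lie outside $[s,t']$, so again $z\not\le x$. In both cases $x<x\vee z\le t$, and $x\vee z$ is tight by Lemma 2.4. □

At the start of a round, let $x_j$ be the least tight element of $I_j$; if there is none, $I_j$ has no witness. After each extension of $L$, raise $x_j$ by Lemma 4.1 for as long as it fails to respect some entry. This ends either with $x_j$ equal to the $L$-witness of $I_j$, or with a proof that there is none. Extending $L$ only removes candidates, so $x_j$ never has to be reset within a round.

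We now turn to a simple digraph $G=(V,E)$ with $n>k\ge1$ vertices. It is *$k$-vertex-connected* if deleting fewer than $k$ vertices always leaves it strongly connected. Following Frank and Jordán, let $\mathcal P$ consist of the pairs $X$ of disjoint nonempty subsets of $V$ with no edge of $G$ from $X^-$ to $X^+$. This family is closed under (1). Put
$$p(X)=\max\{0,\;k-n+|X^-|+|X^+|\}.$$
Since $|X^-|+|X^+|$ is modular under (1), $p$ is crossing supermodular.

The least pair with $a\in X^-$, when there is one, has $X^-=\{a\}$, and these pairs are the minimal elements. The maximal elements are described symmetrically. So the intervals are exactly the sets $\mathcal P_{ab}$ with $a\ne b$ and $ab\notin E$. We identify a multiset of intervals with a multiset $F$ of such new edges. Line 9 then changes the head of one edge.

The digraph $G+F$ is $k$-vertex-connected if and only if $F$ is a cover. Indeed, a separator of $G+F$ with fewer than $k$ vertices yields a pair with $c(X)=0<p(X)$. Conversely, by Menger's theorem a $k$-vertex-connected digraph has $k$ internally disjoint paths from any vertex to any other. Take such paths from a vertex of $X^-$ to a vertex of $X^+$. Each uses a vertex outside $X^-\cup X^+$ or an edge of $F$ covering $X$, so $c(X)\ge p(X)$.

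**LEMMA 4.2.** *Let $F$ be a cover with $O(n^2)$ edges. A query for $ab\in F$ takes time $O(n^3)$. After it, a query for $ab$ in a cover obtained by adding one edge to $F$ takes time $O(n^2)$.*

PROOF. Build a network with nodes $v_{\rm in}$ and $v_{\rm out}$ for each $v\in V$. It has arcs $v_{\rm in}v_{\rm out}$ of capacity 1 and $v_{\rm out}v_{\rm in}$ of infinite capacity. Each edge $vw$ of $G+F$ gives an arc $v_{\rm out}w_{\rm in}$, of infinite capacity if it belongs to $E$ and of capacity 1 if it belongs to $F$. The map
$$X\mapsto\{v_{\rm out}:v\in X^-\}\cup\{v_{\rm in}:v\notin X^+\}$$
is an order isomorphism from $\mathcal P_{ab}$ onto the source sides of the $a_{\rm out}$–$b_{\rm in}$ cuts of finite capacity. The cut of $X$ has capacity $n-|X^-|-|X^+|+c(X)\ge k$. Since $c(X)\ge1$, equality holds exactly when $X$ is tight.

Find a flow of value $k$ by $k$ augmentations, in time $O(n^3)$. The cuts of capacity $k$ are those that no residual arc leaves. If $b_{\rm in}$ is reachable from $a_{\rm out}$ in the residual network, there is no such cut. Otherwise the least one consists of the nodes reachable from $a_{\rm out}$, and the greatest of the nodes that cannot reach $b_{\rm in}$. When an edge is added, the flow stays feasible, and only these two searches have to be repeated. □

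## 5. Running Times

Let $\ell$ be the largest size of a chain in $\mathcal P$.

**THEOREM 5.1.** *In the setting of Theorem 2.3, given a cover with $N\ge1$ members, the algorithm finds both optima with $O(N^2\ell)$ queries. The number of order operations and other elementary steps is polynomial in $N$ and $\ell$.*

PROOF. There are at most $N+1$ rounds. Within a round, each $x_j$ needs one initial query and at most $\ell$ applications of Lemma 4.1. The entries with a given owner form a chain, so $L$ has at most $N\ell$ entries, and lines 6–9 make at most $N\ell+1$ queries. The remaining work consists of forming the joins in Lemma 4.1 and scanning $L$ after each change. □

For set pairs we have $\ell\le|S|+|T|$, and $\max p$ copies of each interval form a cover with $N\le|S||T|\max p$. The bound is therefore pseudopolynomial. For connectivity augmentation we also need a better estimate of the length of the list.

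**LEMMA 5.2.** *For pairs of subsets of an $n$-element set, the list $L$ has at most $4n^2$ entries.*

PROOF. Later entries respect earlier ones, so dependent entries are comparable. We use twice that a laminar family of nonempty subsets of an $m$-element set has at most $2m$ members.

For a set $A$, the sets $X^+$ of the entries with $X^-=A$ are distinct and form a laminar family. If $B_A$ is their union, there are at most $2|B_A|$ such entries. For a vertex $v$, the sets $A$ with $v\in B_A$ also form a laminar family, so there are at most $2n$ of them. Hence $|L|\le 2\sum_A|B_A|\le4n^2$. □

**THEOREM 5.3.** *For a simple digraph on $n>k\ge 1$ vertices, the algorithm finds a minimum set of new edges making it $k$-vertex-connected, together with an optimal independent family, in time $O(n^7)$.*

PROOF. Start with all missing edges, so that $N\le n^2$ and $\ell\le2n$. There are $O(n^2)$ rounds, and we show that each takes time $O(n^5)$.

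By Lemma 4.2, the $O(n^2)$ initial queries cost $O(n^3)$ each. The cover does not change in lines 2–4, so the $O(n^3)$ applications of Lemma 4.1 cost $O(n^2)$ each.

For each index $j$ and each entry $q$, store $|x_j^-\cap q^-|$ and $|x_j^+\cap q^+|$. Together with the sizes of the four sets, these numbers tell in constant time whether $x_j$ respects $q$ and whether $x_j=q$. We make these tests when $q$ is appended and whenever $x_j$ is raised. During a round, each vertex enters $x_j^-$ at most once and leaves $x_j^+$ at most once. So initialization, updates and tests cost $O(n)$ in total for each $(j,q)$. By Lemma 5.2, there are $O(n^4)$ such combinations.

Finally, lines 6–9 are executed $O(n^2)$ times. Each execution makes one query and one scan of $L$, and both take time $O(n^3)$. □

## 6. Conclusion

The correctness of the algorithm rests on two facts. Respecting an element is preserved by meets, and an endpoint exchange preserves the part of the list that the greatest tight element respects. We have simplified the argument but have not improved the running time. In particular, the cover still shrinks by one interval per round, so the general bound depends on $\max p$. It would be interesting to know whether the exchanges can be made on many copies of an interval at once so as to give a strongly polynomial algorithm.
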